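# ROOT-n ESTIMATION OF ENTROPY AND OTHER INTEGRAL FUNCTIONALS FROM A FIXED NUMBER OF SPACINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimators of $\int\Phi(f(x))dx$ that add up an arbitrary function of $m+1$ consecutive order statistics, with $m$ fixed. We require that the summands tend to zero in mean square and that the estimator be asymptotically unbiased under all small smooth perturbations of a density $f$. We find the least asymptotic variance of such estimators at $f$, without smoothness conditions on $f$. For the entropy it exceeds $\mathrm{Var}\ln f(X_1)$ by an explicit constant, equal to $\zeta(3)-1$ for $m=2$. For $\int f^\alpha$, $\alpha\ne1$, it is finite if and only if $\alpha<1+m/2$ and $\int f^{2\alpha-1}<\infty$. The estimator attaining the bound depends on $f$. For $m\ge2$ we also give an entropy estimator that does not depend on $f$, improves on the $m$-spacing estimator and comes close to the bound, on a class including the Gaussian and Cauchy densities.

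AMS Subject Classification: 62G05, 62G20, 62G30

Key words: entropy, spacings, $\sqrt n$-consistency, variance bound, integral functionals

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^1$, and let $X_{n,1}\le\dots\le X_{n,n}$ be their order statistics. We are interested in the entropy $H(f)=-\int f\ln f$. By Levit (1978), the local asymptotic minimax variance for estimating it is $V(f)=\mathrm{Var}\ln f(X_1)$. We call the amount by which an asymptotic variance exceeds $V(f)$ the *excess*.

The classical estimator based on spacings of order $m$ is

$$\widetilde H_{m,n}=\frac1n\sum_{i=1}^{n-m}\ln\Big(\frac nm(X_{n,i+m}-X_{n,i})\Big)-\Psi(m)+\ln m,\tag{1.1}$$

where $\Psi=\Gamma'/\Gamma$. Earlier work on this estimator and its relatives falls into three groups.

1) *Growing order.* For $m\to\infty$ consistency goes back to Vasicek (1976). Under regularity conditions the excess is zero (Hall (1986), van Es (1992)). Berrett, Samworth and Yuan (2019) obtain zero excess in every dimension with weighted nearest neighbour estimators of growing order.

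2) *Fixed order.* The excess of (1.1) is

$$\chi_m=(2m^2-2m+1)\Psi'(m)-2m+1,\tag{1.2}$$

see Cressie (1976), Hall (1984) and Beirlant (1986). Tsybakov and van der Meulen (1992) reached the rate $\sqrt n$ for densities with unbounded support, using a truncated form of the nearest neighbour estimator of Kozachenko and Leonenko (1987). Limit laws for such densities were later obtained by El Haje Hussein and Golubev (2009) and by Delattre and Fournier (2017). The latter find numerically that the untruncated nearest neighbour estimator has excess $2.14$ on the line. Berrett, Samworth and Yuan (2019, Section 3.4) give evidence that the unweighted $k$-th neighbour estimator is inefficient for every fixed $k$.

3) *General functions of spacings.* Limit theorems for sums of functions of $m$ adjacent uniform spacings are due to Holst (1979) and Mirakhmedov (2024). The best function of the $m$-spacing is known for testing uniformity (Kuo and Rao (1981)). We know of no published counterpart for estimation.

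Our question comes from a remark of Tsybakov and van der Meulen. The nearest neighbour estimator uses the smaller of the two gaps adjacent to each observation, so they regard it as lying between $\widetilde H_{1,n}$ and $\widetilde H_{2,n}$. All three are sums of functions of three consecutive order statistics, and their excesses are $2.14$, $0.645$ and $0.225$. *What is the least excess that any function of three consecutive order statistics can give?*

To state the question in general, put $X_{n,i+n}=X_{n,i}$. A *window estimator of order $m$* is a statistic

$$T_n=\sum_{i=1}^n t_n(X_{n,i},\dots,X_{n,i+m})\tag{1.3}$$

with arbitrary measurable $t_n$. The kernel may depend on $n$ and on the position of the window, so truncation and other tuning are allowed. The estimator of Tsybakov and van der Meulen has order 2. Every weighted estimator based on the $k$ nearest neighbours has order $2k$.

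Under the two mild requirements (T1), (T2) below, we show that the least excess at any density with $V(f)<\infty$ is

$$\kappa_m=\sum_{k=2}^\infty\frac1{k^2N_k},\qquad N_k=\binom{m+k-2}{k-1}.\tag{1.4}$$

In particular $\kappa_1=\pi^2/6-1$ and $\kappa_2=\zeta(3)-1=0.202\ldots$ We solve the same problem for general functionals $\int\Phi(f)$, and so determine which of them admit the rate $\sqrt n$ with a window of given order.

The proof uses the Hilbert space approach to locally best unbiased estimation of Barankin (1949) and Parzen (1959). The likelihood ratio of the whole sample is useless here, since its variance grows exponentially. We replace it by the sum of local likelihood ratios over blocks of $m+1$ points, minus the same sum over blocks of $m$ points. This is an additive analogue of the familiar expression of a Markov law through its block marginals.

## 2. The results

Let $\Phi$ be continuous on $(0,\infty)$, let $\Phi(0)=0$, and put $J(f)=\int\Phi(f(x))dx$. Fix $m\ge1$, a density $f$ and a number $0<\varepsilon\le1/10$. We assume

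(A0) $\int\sup_{|\theta|\le\varepsilon}|\Phi((1+\theta)f(x))|\,dx<\infty$.

Let $\mathcal P$ be the set of compactly supported $C^\infty$ functions $\varphi$ with $\int\varphi f=0$ and $\sup|\varphi|<\varepsilon$. Write $f_\varphi=(1+\varphi)f$. The symbols $E$, Var, Cov refer to $f$, and $E_\varphi$ refers to $f_\varphi$. The requirements on an estimator (1.3) are

(T1) $\frac1n\sum_{i=1}^nE\,t_n^2(X_{n,i},\dots,X_{n,i+m})\to0$.

(T2) $E_\varphi T_n\to J(f_\varphi)$ for every $\varphi\in\mathcal P$.

Condition (T1) holds whenever $T_n$ is an average of $n$ terms with second moments uniformly $o(n^2)$. Condition (T2) follows from mean squared consistency at the densities $f_\varphi$. It involves no rate and no uniformity.

The next condition will turn out to be necessary for the rate $\sqrt n$.

(A1) For $f$-almost every $x$, with $y=f(x)$, there is an expansion

$$\frac{\Phi((1+\theta)y)}{(1+\theta)y}=\sum_{k=0}^\infty c_k(y)\Big(\frac\theta{1+\theta}\Big)^k,\qquad|\theta|<\varepsilon .$$

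Under (A1) we define

$$B_m(f)=\mathrm{Var}\,\Phi'(f(X_1))+\sum_{k=2}^\infty\frac{E\,c_k^2(f(X_1))}{N_k}\in[0,\infty].$$

**Theorem 1.** *Assume* (A0). *Let $T_n$ be a window estimator of order $m$ that satisfies* (T1), (T2) *and $\liminf n\mathrm{Var}\,T_n<\infty$. Then* (A1) *holds and*

$$\liminf_{n\to\infty}n\mathrm{Var}\,T_n\ge B_m(f).$$

The bound holds at the single density $f$, with no supremum over a neighbourhood. The next theorem shows that it is exact.

**Theorem 2.** *Assume* (A0), (A1) *and $B_m(f)<\infty$. There is a window estimator of order $m$, depending on $f$, that satisfies* (T1), (T2) *and*

$$ET_n=J(f),\qquad n\mathrm{Var}\,T_n\to B_m(f).$$

For $\Phi(y)=-y\ln y$ we have $c_k=-1/k$, $k\ge1$. This gives the answer to our question.

**Corollary 1.** *Let $\int f|\ln f|<\infty$. Every window estimator of the entropy of order $m$ that satisfies* (T1), (T2) *has*

$$\liminf_{n\to\infty}nE(T_n-H(f))^2\ge V(f)+\kappa_m .$$

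*If $V(f)<\infty$, equality holds for one such estimator.*

For $\Phi(y)=y^\alpha$ we have $c_k(y)=y^{\alpha-1}(\alpha-1)\alpha\cdots(\alpha+k-2)/k!$. Thus $|c_k(y)|\asymp y^{\alpha-1}k^{\alpha-2}$, while $N_k\asymp k^{m-1}$.

**Corollary 2.** *Let $\alpha>0$, $\alpha\ne1$ and $\int f^\alpha<\infty$. A window estimator of $\int f^\alpha$ of order $m$ with* (T1), (T2) *and $\mathrm{Var}\,T_n=O(1/n)$ exists if and only if*

$$\alpha<1+\frac m2\qquad\text{and}\qquad\int_{f>0}f^{2\alpha-1}<\infty .$$

Restrictions on $\alpha$ of this kind appear in the analysis of particular estimators (Leonenko, Pronzato and Savani (2008)). Corollary 2 shows that no choice of kernel removes them. For example, under (T1), (T2), two adjacent spacings never give the rate $\sqrt n$ for $\int f^2$.

Theorem 1 has a further consequence. If $f$ is continuous, then (A1) forces $\Phi$ to be real analytic at every positive value of $f$. Infinite differentiability of $\Phi$ is therefore not enough, whatever the order $m$.

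We now return to the entropy and to estimators that do not depend on $f$. For $m\ge2$ put

$$p_m=2-(2m-1)\Psi'(m),\qquad q_m=2\Psi'(m)-\frac{2m-3}{(m-1)^2}.$$

Both numbers are positive, as shown in Section 5. Define the window estimator of order $m$

$$H^*_{m,n}=\widetilde H_{m,n}+\frac{p_m}{q_m}\big(\widetilde H_{m,n}-\widetilde H_{m-1,n}\big).\tag{2.1}$$

We use the following conditions.

(B1) The density $f$ is positive on an open interval $I$ and zero outside it. The total variation of $\ln f$ on any $[x,y]\subset I$ is at most $C(1+|\ln f(x)|+|\ln f(y)|)$.

(B2) $\int f\ln^2f<\infty$.

They hold for the Gaussian, Laplace, Cauchy, gamma and beta densities. If they hold for $f$, they hold for every $f_\varphi$.

**Theorem 3.** *Assume* (B1), (B2). *Then $nE(\widetilde H_{m,n}-H(f))^2\to V(f)+\chi_m$ for every $m\ge1$. For every $m\ge2$,*

$$nE(H^*_{m,n}-H(f))^2\to V(f)+\chi_m^*,\qquad\chi^*_m=\chi_m-p_m^2/q_m .$$

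*Moreover $\kappa_m<\chi_m^*<\chi_m$, and*

$$\chi_m^*-\kappa_m\le\frac1{2m(m+1)},\qquad\chi_m-\kappa_m\ge\frac{m-1}{12m(m+1)} .$$

The first limit is the classical one, included for comparison. Since $\chi_1=\kappa_1$, the estimator $\widetilde H_{1,n}$ attains the bound of Corollary 1 at all these densities. For $m\ge2$ the classical estimator attains it at none of them.

| $m$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| bound $\kappa_m$ | 0.645 | 0.202 | 0.114 | 0.0602 | 0.0274 |
| estimator (2.1), $\chi_m^*$ | – | 0.210 | 0.118 | 0.0615 | 0.0277 |
| estimator (1.1), $\chi_m$ | 0.645 | 0.225 | 0.134 | 0.0742 | 0.0351 |

## 3. Proof of Theorem 1

Throughout, $n$ is large and $C$ denotes constants that may change from line to line.

Let $F$ and $Q$ be the distribution and quantile functions of $f$. Put $U_i=F(X_i)$, so that $X_i=Q(U_i)$ almost surely. Under $f_\varphi$ the $U_i$ have density $\lambda=1+\varphi\circ Q$. We regard them as points of the circle $\mathbb R/\mathbb Z$ and extend $\lambda$ periodically.

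A *$j$-block* is a sequence $\sigma=(u_0,\dots,u_j)$ of $j+1$ cyclically consecutive sample points, written so that $0\le u_0<1$ and $u_0<\dots<u_j$. Put

$$|\sigma|=u_j-u_0,\qquad\Lambda(\sigma)=\int_{u_0}^{u_j}\lambda(u)du .$$

Then $T_n=\sum_\tau t(\tau)$ for some function $t$, where $\tau$ runs over the $m$-blocks. Under $f_\varphi$ the $j$-blocks have intensity

$$n(n-1)\cdots(n-j)\,\lambda(u_0)\cdots\lambda(u_j)\,(1-\Lambda(\sigma))^{n-j-1},\qquad|\sigma|<1 .\tag{3.1}$$

Hence

$$E_\varphi T_n=E\sum_\tau t(\tau)L_n(\tau),\qquad L_n(\tau)=\lambda(u_0)\cdots\lambda(u_m)\Big(\frac{1-\Lambda(\tau)}{1-|\tau|}\Big)^{n-m-1}.\tag{3.2}$$

Define

$$L(\sigma)=\lambda(u_0)\cdots\lambda(u_j)\,e^{-n(\Lambda(\sigma)-|\sigma|)},\qquad A_j=\sum_{j\text{-blocks}}L(\sigma),\qquad W_\varphi=\frac{A_m-A_{m-1}}n .$$

The statistic $W_\varphi$ is itself a window estimator of order $m$. It satisfies (T1), because $L(\sigma)\le Ce^{\varepsilon n|\sigma|}$.

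Let $E_\tau$ denote expectation under $f$ given that $\tau$ is a block. Under $E_\tau$ the other $n-m-1$ points are independent and uniform on the complementary arc.

**Lemma 1.** *Uniformly in $\tau$, with $b=n|\tau|$,*

$$\big|\,n(E_\tau W_\varphi-EW_\varphi)-L_n(\tau)+1\,\big|\le Ce^{3\varepsilon b}/n .$$

*Proof.* Suppose first that $b>n^{1/4}$. Every $j$-block with $j\le m$ is covered by $\tau$ and at most $m$ spacings of the complementary arc. Therefore $E_\tau A_j\le Cne^{\varepsilon b}$, and also $EA_j\le Cn$. Since $|\Lambda(\tau)-|\tau||\le\varepsilon\min(|\tau|,1-|\tau|)$, we have $L_n(\tau)\le Ce^{2\varepsilon b}$. The claim follows because $n^2\le Ce^{\varepsilon b}$.

From now on let $b\le n^{1/4}$. Then

$$L_n(\tau)=L(\tau)\big(1+O((1+b)^2/n)\big).\tag{3.3}$$

For a fixed integer $r\ge1$ put

$$\pi_r(a)=\frac{n(n-1)\cdots(n-r+1)}{n^r}\Big(1-\frac an\Big)^{n-r}e^a,\qquad0\le a<n,$$

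and put $\pi_r(a)=0$ for $a\ge n$. Then $0\le\pi_r\le e^r$ and, uniformly in $a\ge0$,

$$\pi_r(a)=1+\frac{r-(a-r)^2}{2n}+O\Big(\frac{(1+a)^4}{n^2}\Big).\tag{3.4}$$

For $a\le\sqrt n$ this is Taylor's formula. For larger $a$ the remainder dominates the other terms. Consequently

$$\frac{\pi_{m+1+r}(a+b)}{\pi_{m+1}(b)}=\pi_r(a)-\frac{(a-r)(b-m-1)}n+O\Big(\frac{(1+a+b)^4}{n^2}\Big).\tag{3.5}$$

In particular this ratio is $1+O((1+a+b)^4/n)$. Under $E_\tau$, consider the event that $r$ further points lie at given places and that an additional arc of length $a/n$ through them contains no other new points. Its intensity is $n^re^{-a}$ times the ratio (3.5).

Fix $j\in\{m-1,m\}$ and write $E_\tau A_j=I_1+I_2$. Here $I_1$ comes from the blocks that share a point with $\tau$, and $I_2$ from the remaining blocks.

*Estimation of $I_1$.* Each block $\sigma$ in question consists of a sub-block $\sigma\cap\tau$, prolonged on one side by $r\ge0$ points over an arc of length $a/n$. The product of $n^re^{-a}$ and $L(\sigma)/L(\sigma\cap\tau)$ is the probability density of the next $r$ points of a Poisson process with intensity $n\lambda$. By (3.5),

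$$E_\tau L(\sigma)=L(\sigma\cap\tau)\big(1+O((1+b)^4/n)\big).$$

Listing the intersections, we get $I_1=S_j(\tau)+O(e^{2\varepsilon b}/n)$, where

$$S_{m-1}(\tau)=\sum_{i=0}^{m-1}\big[L(u_0,\dots,u_i)+L(u_{m-i},\dots,u_m)\big],\qquad S_m(\tau)=S_{m-1}(\tau)+L(\tau).\tag{3.6}$$

*Estimation of $I_2$.* Write $a=n|\sigma|$ and consider the measure

$$d\nu(\sigma)=n^{j+1}e^{-a}L(\sigma)\,du_0\cdots du_j,\qquad0\le u_0<1,\quad u_0<\dots<u_j .$$

By (3.1), $EA_j=\int\pi_{j+1}(a)d\nu$. The measure $\nu$ is the intensity of the $j$-blocks, starting in $[0,1)$, of a Poisson process on $\mathbb R^1$ with intensity $n\lambda$. Its mass is $n$, and $\int(1+a)^4d\nu\le Cn$. Almost every point of the line is covered by exactly $j$ blocks, so $\int|\sigma|d\nu=j$. Thus

$$\int(a-j-1)\,d\nu=-n .\tag{3.7}$$

Let $D$ be the set of $\sigma$ whose interval meets the interval of $\tau$ modulo 1. The number of Poisson $j$-blocks that meet a given interval is $j$ plus the number of points in that interval. Blocks that meet two integer translates of $\tau$ have length at least $1/2$, and their contribution is exponentially small. Hence

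$$\nu(D)=j+n\Lambda(\tau)+O(1/n).$$

For given spacings of $\sigma$, the values of $u_0$ for which $\sigma\in D$ have measure at most $(a+b)/n$. This gives $\int_D(1+a)^4d\nu\le C(1+b)$.

Now $I_2$ is the $\nu$-integral of the ratio (3.5), with $r=j+1$, over the complement of $D$. We integrate over all $\sigma$, use (3.7), and subtract the integral over $D$. The result is

$$I_2=EA_j+(b-m-1)-j-n\Lambda(\tau)+O((1+b)^5/n).\tag{3.8}$$

Subtracting the case $j=m-1$ from the case $j=m$ in (3.6) and (3.8), we find

$$n(E_\tau W_\varphi-EW_\varphi)=L(\tau)-1+O(e^{2\varepsilon b}/n).$$

Together with (3.3) this proves the lemma. ∎

Let $\mathcal H$ be the Hilbert space of sequences $v=(v_k)_{k\ge1}$ of functions in $L^2(f\,dx)$, with scalar product

$$\langle v,w\rangle=\sum_{k\ge1}N_k\int v_kw_kf .$$

Put $e_k(\theta)=\theta^k/(1+\theta)^{k-1}$ and $v_\varphi=(e_k(\varphi))_{k\ge1}\in\mathcal H$. Let $\mathcal P_r$ consist of the $\varphi\in\mathcal P$ that vanish outside $[-r,r]$ and satisfy $|\varphi'|\le r$.

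**Lemma 2.** *Let $\varphi,\psi\in\mathcal P$.*

(i) *If $T_n$ satisfies* (T1), *then $n\mathrm{Cov}(T_n,W_\varphi)-(E_\varphi T_n-ET_n)\to0$.*

(ii) *$E_\varphi W_\psi\to\langle v_\varphi,v_\psi\rangle$, uniformly in $\varphi\in\mathcal P_r$ for fixed $r$ and $\psi$.*

(iii) *$n\mathrm{Cov}(W_\psi,W_\varphi)\to\langle v_\varphi,v_\psi\rangle$.*

*Proof.* We have $\mathrm{Cov}(T_n,W_\varphi)=E\sum_\tau t(\tau)(E_\tau W_\varphi-EW_\varphi)$. By (3.2), Lemma 1 and the Cauchy–Schwarz inequality, the difference in (i) is bounded in absolute value by

$$\frac Cn\Big(E\sum_\tau t^2(\tau)\Big)^{1/2}\Big(E\sum_\tau e^{6\varepsilon n|\tau|}\Big)^{1/2}\le C\Big(\frac1nE\sum_\tau t^2(\tau)\Big)^{1/2}.$$

Here we used $6\varepsilon<1$. This proves (i).

For (ii), let $\mu=1+\psi\circ Q$, and let $A_j$ be built from $\mu$. Compute $E_\varphi A_j/n$ from (3.1) in the variables $u_0$ and $s_i=n(u_i-u_{i-1})$. Write $a=s_1+\dots+s_j$. The integrand is at most $Ce^{-(1-2\varepsilon)a}$. Whenever $Q$ is continuous at $u_0$, it tends to $(\lambda\mu)^{j+1}e^{-(\lambda+\mu-1)a}$, with $\lambda,\mu$ evaluated at $u_0$. Hence

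$$\frac{E_\varphi A_j}n\to\int_0^1\lambda\mu\rho^j\,du,\qquad\rho=\frac{\lambda\mu}{\lambda+\mu-1}.$$

The same argument applies along any uniformly convergent sequence $\varphi_n\in\mathcal P$. By the Arzelà–Ascoli theorem, the convergence is therefore uniform on $\mathcal P_r$.

Put $z=1-1/\lambda$ and $z'=1-1/\mu$. Then $\rho=(1-zz')^{-1}$, and

$$\lambda\mu(\rho^m-\rho^{m-1})=\frac{(\lambda-1)(\mu-1)}{(1-zz')^m}=\sum_{k\ge1}N_k\,e_k(\lambda-1)\,e_k(\mu-1).$$

This proves (ii). Statement (iii) follows from (i) with $T_n=W_\psi$ and from (ii), since $v_0=0$. ∎

**Lemma 3.** *Let $R(x,\theta)$ be measurable in $x$ and continuous in $\theta\in(-\varepsilon,\varepsilon)$, with $R(x,0)=0$ and $\int\sup_\theta|R(x,\theta)|f(x)dx<\infty$. Suppose that $\int R(x,\varphi(x))f(x)dx=0$ for all $\varphi\in\mathcal P$. Then there is a constant $c$ such that $R(x,\theta)=c\theta$ for $f$-almost every $x$ and all $\theta$.*

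*Proof.* A measurable $\varphi$ with $\int\varphi f=0$ and $\sup|\varphi|<\varepsilon$ is an almost everywhere limit of elements of $\mathcal P$. To see this, mollify it, cut it off, and subtract a vanishing multiple of a fixed bump function. So the hypothesis extends to such $\varphi$.

Let $\theta>0>\theta'$. Suppose that, for some $c$, each of the sets $\{R(\cdot,\theta)/\theta>c\}$ and $\{R(\cdot,\theta')/\theta'<c\}$ has positive probability. Choose disjoint subsets $A$, $A'$ of them with $\theta\int_Af=-\theta'\int_{A'}f>0$. Then $\varphi=\theta1_A+\theta'1_{A'}$ gives $\int R(x,\varphi(x))f(x)dx>0$, a contradiction. The opposite pair of inequalities is excluded in the same way.

Thus $R(\cdot,\theta)/\theta$ and $R(\cdot,\theta')/\theta'$ are almost everywhere equal to one and the same constant. It remains to take rational $\theta,\theta'$ and use continuity. ∎

*End of the proof.* Let $B=\liminf n\mathrm{Var}\,T_n$. Apply the Cauchy–Schwarz inequality to $T_n$ and a finite sum $\sum_i\gamma_iW_{\varphi_i}$. By Lemma 2 and (T2),

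$$\Big(\sum_i\gamma_i\big(J(f_{\varphi_i})-J(f)\big)\Big)^2\le B\,\Big\|\sum_i\gamma_iv_{\varphi_i}\Big\|^2 .$$

By the Riesz representation theorem there is $w\in\mathcal H$ with $\|w\|^2\le B$ and

$$\langle w,v_\varphi\rangle=J(f_\varphi)-J(f),\qquad\varphi\in\mathcal P .\tag{3.9}$$

On $\{f>0\}$ put

$$R(x,\theta)=\frac{\Phi((1+\theta)f(x))-\Phi(f(x))}{f(x)}-\sum_{k\ge1}N_kw_k(x)e_k(\theta).$$

We have $|e_k(\theta)|\le9^{1-k}$ and $N_k\int|w_k|f\le\sqrt{BN_k}$. By these bounds, (A0) and (3.9), Lemma 3 applies, and $R(x,\theta)=c\theta$.

Divide this identity by $1+\theta$, and write $y=f(x)$ and $z=\theta/(1+\theta)$. We obtain

$$\frac{\Phi((1+\theta)y)}{(1+\theta)y}=\frac{\Phi(y)}y(1-z)+(c+w_1(x))z+\sum_{k\ge2}N_kw_k(x)z^k .$$

This is (A1), with $c_k(y)=N_kw_k(x)$ for $k\ge2$ and $\Phi'(y)=c+w_1(x)$. Therefore $B\ge\|w\|^2\ge B_m(f)$. ∎

## 4. Proof of Theorem 2

Put $w_1=\Phi'(f)-E\Phi'(f(X_1))$ and $w_k=c_k(f)/N_k$ for $k\ge2$. Then $w\in\mathcal H$ and $\|w\|^2=B_m(f)$. Reversing the last computation of Section 3 shows that $w$ satisfies (3.9).

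Let $w'$ be the projection of $w$ on the closed linear span of the $v_\varphi$. It also satisfies (3.9), and $\|w'\|^2\le B_m(f)$. Choose finite linear combinations $v^{(r)}$ of the $v_\varphi$ with $v^{(r)}\to w'$. Let $W^{(r)}$ be the same combinations of the $W_\varphi$.

By Lemma 2 there are integers $n_1<n_2<\dots$ such that, for $n\ge n_r$,

$$\big|n\mathrm{Var}\,W^{(r)}-\|v^{(r)}\|^2\big|<\frac1r,\qquad\sup_{\varphi\in\mathcal P_r}\big|E_\varphi W^{(r)}-\langle v^{(r)},v_\varphi\rangle\big|<\frac1r,$$

and the quantity in (T1) for $W^{(r)}$ is less than $1/r$. Taking $\varphi=0$ shows that $|EW^{(r)}|<1/r$. Define

$$T_n=J(f)+W^{(r)}-EW^{(r)},\qquad n_r\le n<n_{r+1}.$$

If the constant is divided equally among the $n$ windows, $T_n$ is a window estimator of order $m$ that satisfies (T1). Clearly $ET_n=J(f)$.

Every $\varphi\in\mathcal P$ belongs to $\mathcal P_r$ for all large $r$. Hence $E_\varphi T_n\to J(f)+\langle w',v_\varphi\rangle=J(f_\varphi)$, which is (T2). Finally $n\mathrm{Var}\,T_n\to\|w'\|^2\le B_m(f)$, and Theorem 1 shows that equality holds. ∎

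## 5. Proof of Theorem 3

We study $H_n(\beta)=(1+\beta)\widetilde H_{m,n}-\beta\widetilde H_{m-1,n}$ for real $\beta$. When $m=1$ we take $\beta=0$ and omit the second term.

*Reduction to the uniform sample.* Put

$$Y=-\frac1n\sum_{i=1}^n\ln f(X_i),\qquad Z_j=\frac1n\sum_{j\text{-blocks}}\big(\ln(n|\sigma|)-\Psi(j)\big).$$

For $i\le n-j$ we have $X_{n,i+j}-X_{n,i}=|\sigma|/\bar f$. Here $\sigma$ is the corresponding block and $\bar f$ is the mean of $f$ over $[X_{n,i},X_{n,i+j}]$. The quantity $|\ln\bar f-\ln f(X_{n,i})|$ is at most the variation of $\ln f$ on this interval. Summing over $i$ and using (B1), we get

$$n\big|\widetilde H_{j,n}-Y-Z_j\big|\le C+C\max_i|\ln f(X_i)|+{\sum}'\big|\ln(n|\sigma|)\big|,$$

where $\sum'$ runs over the $j$ blocks that cross the origin of the circle.

Each of these blocks has a Beta$(j+1,n-j)$ length, so the last sum is bounded in $L^2$. By (B2), $E\max_i\ln^2f(X_i)=o(n)$. Thus, with $Z=(1+\beta)Z_m-\beta Z_{m-1}$,

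$$nE(H_n(\beta)-Y-Z)^2\to0 .$$

The statistic $Z$ is invariant under rotations of the circle. It is therefore independent of each single $U_i$, and so uncorrelated with $Y$. Since $EY=H(f)$ and $n\mathrm{Var}\,Y=V(f)$, it remains to find the limit of $nEZ^2$.

*The limit of $nEZ^2$.* Let $\xi_i$, $i\in\mathbb Z$, be independent standard exponential variables. Put $G_{r,j}=\xi_{r+1}+\dots+\xi_{r+j}$ and

$$h_r=(1+\beta)\big(\ln G_{r,m}-\Psi(m)\big)-\beta\big(\ln G_{r,m-1}-\Psi(m-1)\big).$$

Then $Eh_0=0$ and $E(h_0G_{0,m})=1$.

Number the $n$ spacings on the circle starting from $U_1$. Any $r$ of them, multiplied by $n$, have joint density $e^{-a}\pi_{r+1}(a)$, where $a$ is their sum. For two windows with a common spacing, the expected product of the summands of $nZ$ therefore tends to the corresponding $Eh_0h_r$.

For two windows without a common spacing, with scaled lengths $a$ and $a'$, apply (3.4) to $\pi_{2m+1}(a+a')$. Since $Eh_0=0$, only the term $-aa'/n$ and the remainder contribute. The expected product is $-1/n+O(n^{-2})$. Hence

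$$nEZ^2\to\chi(\beta):=\sum_{|r|<m}Eh_0h_r-1 .\tag{5.1}$$

This is a case of the variance formula in Mirakhmedov (2024). For $m=1$ it equals $\pi^2/6-1=\chi_1$. From now on let $m\ge2$.

*Computation of $\chi(\beta)$.* Define Laguerre polynomials $R_{j,k}$ by

$$\sum_{k\ge0}z^kR_{j,k}(s)=(1-z)^{-j}e^{-sz/(1-z)} .$$

The right side is the likelihood ratio of $(1-z)G_{0,j}$ with respect to $G_{0,j}$.

Let $G$ and $G'$ be sums of $j$ and $j'$ of the $\xi$'s, with $i$ terms in common. The expected product of their generating functions is $(1-zz')^{-i}$. So, for $k,l\ge1$, the expectation $ER_{j,k}(G)R_{j',l}(G')$ equals $\binom{i+k-1}k$ if $k=l$, and zero otherwise. Also $E[R_{j,k}(G)\ln G]=-1/k$, the coefficient of $z^k$ in $\ln(1-z)$.

Write

$$M_k=\binom{m+k-1}k,\qquad M_k'=\binom{m+k-2}k,\qquad P_k=\sum_{i=1}^{m-1}\binom{i+k-1}k .$$

By completeness of the Laguerre polynomials,

$$h_r=\sum_{k\ge1}\big[x_kR_{m,k}(G_{r,m})+y_kR_{m-1,k}(G_{r,m-1})\big],\qquad x_k=-\frac{1+\beta}{kM_k},\quad y_k=\frac\beta{kM_k'} .$$

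Counting overlaps, we find that degree $k$ contributes to the sum in (5.1) the amount

$$x_k^2(M_k+2P_k)+4x_ky_kP_k+y_k^2(2P_k-M_k').$$

Since $M_k-M'_k=N_k$, this equals

$$\frac{(M_kx_k+M_k'y_k)^2}{N_k}+\Big(2P_k-\frac{M_kM_k'}{N_k}\Big)(x_k+y_k)^2 .$$

We now substitute

$$M_kx_k+M'_ky_k=-\frac1k,\qquad x_k+y_k=-\frac1{kM_k}\Big(1-\frac{\beta k}{m-1}\Big),\qquad P_k=\frac{m-1}{k+1}M_k,\qquad\frac{M_k'}{N_k}=\frac{m-1}k .$$

Degree 1 contributes 1, which cancels the last term of (5.1). Let $g_k=1/(kM_k)=\int_0^1s^{k-1}(1-s)^{m-1}ds$. Then

$$\chi(\beta)=\kappa_m+\sum_{k\ge2}\delta_k\Big(1-\frac{\beta k}{m-1}\Big)^2,\qquad\delta_k=\frac{(m-1)(k-1)}{k^2(k+1)}\,g_k .\tag{5.2}$$

*Evaluation of the sums.* Summing over $k\ge1$ gives

$$\sum g_k=\frac1{m-1},\qquad\sum\frac{g_k}k=\Psi'(m),\qquad\sum\frac{g_k}{k+1}=1-(m-1)\Psi'(m).$$

The first two identities follow from the integral for $g_k$. For the third, put $d_k=(m+k-1)g_k/k$. Then $d_1=1$, $d_k\to0$, and $d_k-d_{k+1}=(m-1)g_k/k+g_k/(k+1)$.

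Partial fractions now give

$$\frac{\sum k\delta_k}{m-1}=\sum g_k\Big(\frac2{k+1}-\frac1k\Big)=p_m,\qquad\frac{\sum k^2\delta_k}{(m-1)^2}=\frac1{m-1}\sum g_k\Big(1-\frac2{k+1}\Big)=q_m,$$

$$1+\kappa_m+\sum\delta_k=\sum g_k\Big(\frac1k+\frac{2(m-1)}{k(k+1)}\Big)=1+\chi_m .$$

Thus $p_m,q_m>0$ and $\chi(\beta)=\chi_m-2p_m\beta+q_m\beta^2$. The value at $\beta=0$ is $\chi_m$. The minimum is attained at $\beta=p_m/q_m$ and equals $\chi^*_m<\chi_m$.

By (5.2), $\chi^*_m>\kappa_m$ and $\chi_m-\kappa_m\ge\delta_2=(m-1)/(12m(m+1))$. Finally, the choice $\beta=(m-1)/2$ removes the term $k=2$ from (5.2). Therefore

$$\chi_m^*-\kappa_m\le\frac{m-1}4\sum_{k\ge3}g_k=\frac{m-1}4\int_0^1s^2(1-s)^{m-2}ds=\frac1{2m(m+1)} .$$

This completes the proof. ∎

## 6. Conclusion

We have found the least asymptotic variance of window estimators of each fixed order on the line, under (T1) and (T2). For the entropy and two adjacent spacings the least excess is $\zeta(3)-1$, about one tenth of the excess of the nearest neighbour estimator. Under (B1), (B2), the estimator (2.1) comes within four per cent of this value without knowledge of $f$.

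For $m\ge2$ we have not determined the least excess that a single window estimator can achieve at all densities satisfying (B1), (B2). It lies between $\kappa_m$ and $\chi_m^*$.
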